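# The Sample Cost of Positivity in Hierarchical Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to estimate an asymptotically smooth covariance matrix when the estimate must be positive semidefinite by construction. We consider every estimator that is quadratic in the data and positive semidefinite for all data. This class includes spatial localization, scale-dependent localization, and shrinkage with fixed weights. On a periodic grid of $n$ points in $d$ dimensions, we find a sequence of sharp thresholds. For each integer $T\ge4$, the best relative Frobenius error crosses the value
$$\epsilon_T=\frac{1-\rho_T}{\sqrt{2(1+\rho_T^2)}},\qquad \rho_T=\cos\frac{\pi}{T+1},$$
at a sample size of order $(\log n)^{dT}$. Error $\epsilon$ therefore costs $(\log n)^{d\pi/(2\sqrt\epsilon)+O(d)}$ samples. In contrast, a known indefinite estimator reaches any fixed error with $O((\log n)^{d+1})$ samples. The thresholds are attained by an explicit scale-dependent localization. On a nonperiodic grid the lower bound is unchanged, and our upper bound loses a factor of two in the exponent.

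## 1 Introduction

Can a covariance estimator exploit hierarchical rank structure and still be positive semidefinite by construction? Armstrong, Damle and Otto [3] showed that a covariance matrix with an asymptotically smooth kernel can be estimated to any fixed relative error from $O((\log n)^{d+1})$ samples. Their estimator, HCov, applies a fixed linear map to the sample covariance. It tends to produce negative eigenvalues. They remove these with a second, nonlinear algorithm, RSCov, for which they give experiments but no error bound.

The standard regularizers of data assimilation need no second stage. They are linear in the sample covariance and they preserve positivity. It is natural to hope that a well-designed member of this family could match HCov.

We show that none can, and we determine how close the best one comes. Section 3 constructs a positive estimator that reaches error $\epsilon_T+o(1)$ on a periodic grid once $m/(\log n)^{dT}\to\infty$, where $m$ is the sample size (Theorem 3.1). Section 4 proves that no positive quadratic estimator has asymptotic error below $\epsilon_T$ when $m/(\log n)^{dT}\to0$ (Theorem 4.1). The two constants agree exactly.

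For HCov, the accuracy affects only the factor in front of a fixed power of $\log n$. For positive quadratic estimators, it determines the power itself. An error of one percent requires an exponent between $14d$ and $15d$.

## 2 Background

### 2.1 Regularization That Preserves Positivity

Let $\mathbf S=m^{-1}\sum_{s=1}^m X_sX_s^{\mathsf T}$ be the sample covariance. Three common kinds of regularizer are positive semidefinite (PSD) for every data set.

1. **Spatial localization.** The estimate is the entrywise product $\mathbf L\circ\mathbf S$, with a fixed PSD taper $\mathbf L$ such as that of Gaspari and Cohn [9].
2. **Shrinkage.** The estimate is $\beta\mathbf B+(1-\beta)\mathbf S$, with a fixed weight $\beta\in[0,1]$ and a fixed PSD matrix $\mathbf B$ [11].
3. **Scale-dependent localization.** Buehner and Shlyaeva [5] split each sample into bands of spatial scale. They localize each pair of bands with its own taper, building the cross-band tapers so as to preserve positivity.

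Gilpin, Morzfeld and Lin [10] compare several such methods numerically. The following definition covers all three, along with their compositions and their versions with centered samples.

**Definition 2.1.** An estimator $\widehat{\mathbf C}(X_1,\dots,X_m)$ is *positive quadratic* if its entries are polynomials of degree at most two in the data, and its value is symmetric PSD for all data.

Thresholding, eigenvalue clipping, RSCov, and tuning rules that depend on the data fall outside this definition.

### 2.2 Related Theory

Tapered and masked sample covariances are analyzed in [1, 6, 7, 14], without a positivity requirement on the mask. The sparsity of kernel matrices in wavelet bases goes back to Beylkin, Coifman and Rokhlin [4]. Harbrecht, Herrmann, Kirchner and Schwab [12] use it to estimate pseudodifferential covariances.

That positivity limits a linear method is a classical idea. Korovkin [13] showed that positive trigonometric polynomial operators of degree $T$ cannot converge faster than $T^{-2}$. The extremal constant $\cos(\pi/(T+1))$ and the sine window attaining it are due to Fejér [8]. In time series analysis, the same obstruction restricts PSD lag windows to second-order accuracy [2, 15].

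We use Fejér's extremal problem along the axis of *scales*. There, one additional coefficient multiplies the required sample size by $(\log n)^d$. Our lower bound also averages a positive map over random signs, a device familiar in quantum information [16]. We are not aware of an earlier result on the cost of positivity for asymptotically smooth kernels.

## 3 A Positive Semidefinite Covariance Estimator

### 3.1 Problem Formulation

Let $\Omega=[0,1)^d$ carry a uniform grid of $n=N^d$ points, where $N$ is a power of two. We treat two geometries. On the *cube*, $\operatorname{dist}$ is Euclidean distance and we set $\nu=2$. On the *torus*, kernels and distances are periodic and we set $\nu=1$.

Fix $c\ge1$ and $\gamma\ge4e$. The synthetic example of [3] uses $\gamma=4\pi$, which lies in this range. We adopt the smoothness condition of [3, Assumption 3.1].

**Assumption 3.1.** The covariance kernel $\mathcal C$ is bounded, symmetric, PSD, and analytic off the diagonal. For all $x\ne y$ and all multi-indices $\alpha$,
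$$|\partial_x^\alpha\mathcal C(x,y)|\le c\,\frac{|\alpha|!\,\gamma^{|\alpha|}\|\mathcal C\|_\infty}{\operatorname{dist}(x,y)^{|\alpha|}}.$$

Let $\mathcal A$ be the set of such kernels, and let $\mathbf C$ be the matrix of $\mathcal C$ on the grid. The data $X_1,\dots,X_m$ are i.i.d. $\mathcal N(0,\mathbf C)$. We normalize the error as in [3, Theorem 3.1]:
$$\|\mathcal C\|_*^2=\|\mathcal C\|_\infty^2+\|\mathbf C\|_F^2,\qquad \mathcal R(\widehat{\mathbf C})=\sup_{0\neq\mathcal C\in\mathcal A}\frac{(\mathbb E\|\widehat{\mathbf C}-\mathbf C\|_F^2)^{1/2}}{\|\mathcal C\|_*}.$$
Let $\mathcal R_+(n,m)$ be the infimum of $\mathcal R$ over positive quadratic estimators.

On the cube, with leaves of bounded size, the theorem just cited gives $\mathcal R\le\epsilon$ for HCov with
$$m=O\big(\epsilon^{-2}\log n\,\log^d(n/\epsilon)\big).\tag{3.1}$$

### 3.2 General Framework

In this section and in Appendices A and B, lengths are measured in grid spacings.

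We use the Haar basis. Each dyadic cube of side $s\in\{2,4,\dots,N\}$ carries $2^d-1$ orthonormal wavelets. These are supported in the cube, are constant on each of its $2^d$ children, and sum to zero. The constant vector is assigned to $\Omega$. For a basis vector $\mathbf h_\lambda$, write $Q_\lambda$ for its cube, $s_\lambda$ for the side, and $x_\lambda$ for a corner. Let $\mathbf U$ be the orthogonal matrix with columns $\mathbf h_\lambda$.

The estimator depends on an integer $T$ and a power of two $\omega\ge2$. Put $k=\lceil2\log n\rceil$. Let $M_0$ be the least power of two with $M_0\ge\omega k^\nu$, and let $M=\omega M_0$. We group the basis into bands
$$b(\lambda)=\lfloor\log_Ms_\lambda\rfloor .$$

Write $\rho=\rho_T$ and define
$$a_t=\sqrt{\tfrac2{T+1}}\,\sin\tfrac{\pi t}{T+1}\quad(1\le t\le T),\qquad \theta=\frac{1+\rho}{1+\rho^2},$$
with $a_t=0$ for all other $t$. Then $\sum a_t^2=1$ and $\sum a_ta_{t+1}=\rho$.

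For $R_j=\omega M^j$, define the taper $G_j(z)=\prod_i(1-|z_i|/R_j)_+$, where $|z_i|$ is periodic distance in both geometries. If $R_j>N/2$, set $G_j\equiv1$ instead. Each $G_j$ is PSD, because it is a normalized autocorrelation of the indicator of a box.

**Algorithm 3.1** (scale-dependent localization with a sine window).

1. Transform the samples to the Haar basis.
2. Form the mask
$$\mathbf L(\lambda,\mu)=\theta\sum_j a_{j-b(\lambda)}\,a_{j-b(\mu)}\,G_j(x_\lambda-x_\mu).$$
3. Return $\widehat{\mathbf C}_{\mathrm{SL}}=\mathbf U\big(\mathbf L\circ(\mathbf U^{\mathsf T}\mathbf S\mathbf U)\big)\mathbf U^{\mathsf T}$.

The Schur product theorem shows that $\mathbf L$ and $\widehat{\mathbf C}_{\mathrm{SL}}$ are PSD. The construction follows the pattern of [5]. What we add is the choice of bands, weights and radii, and the analysis.

### 3.3 Error Analysis

Put $\Gamma=5\gamma+2\sqrt d$. Call a pair $(\lambda,\mu)$ with $s_\lambda\le s_\mu$ *close* if
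$$s_\mu\le Ms_\lambda\quad\text{and}\quad\operatorname{dist}(x_\lambda,x_\mu)\le(\Gamma+3\sqrt d)Ms_\lambda,$$
and extend the definition by symmetry. In this section and in Appendices A and B, implied constants depend only on $c,\gamma,d$ and $T$.

**Lemma 3.1.** For every $\mathcal C\in\mathcal A$,
$$\sum_{(\lambda,\mu)\text{ not close}}(\mathbf h_\lambda^{\mathsf T}\mathbf C\mathbf h_\mu)^2\lesssim\omega^{-1}\|\mathcal C\|_*^2 .$$

*Proof.* See Appendix A. ∎

**Theorem 3.1.** For $T\ge4$,
$$\mathcal R(\widehat{\mathbf C}_{\mathrm{SL}})^2\le\epsilon_T^2+O\!\left(\frac1\omega+\frac{\omega^{d(2T+1)}k^{\nu dT}}m\right).$$
Consequently, if $n\to\infty$ and $m/(\log n)^{\nu dT}\to\infty$, then $\limsup\mathcal R_+(n,m)\le\epsilon_T$.

*Proof.* See Appendix B. ∎

Each part of this bound reflects a feature of the mask.

- **Regularization bias.** Close pairs lie in the same band or in adjacent bands. Between adjacent bands the mask is about $\theta\rho<1$, while on the diagonal it is $\theta>1$. The inflation factor $\theta$ balances these two errors.
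- **Sample complexity.** Each band is localized at up to $T$ bands above its own scale. A row of the mask therefore has about $M^{dT}$ nonzero entries.
- **Dependence on the boundary.** A polynomial of degree $k$ can resolve relative lengths $k^{-1}$ inside an interval and $k^{-2}$ at its ends. This is the origin of $\nu$.

## 4 The Cost of Enforcing Positivity

### 4.1 Reduction to Positive Maps

A linear map $\Phi$ on symmetric matrices is *positive* if it sends PSD matrices to PSD matrices. We do not assume that $\Phi$ is a mask in any basis, or that it is completely positive.

**Lemma 4.1.** For every positive quadratic estimator $\widehat{\mathbf C}$ there is a positive map $\Phi$ with $\mathcal R(\Phi(\mathbf S))\le\mathcal R(\widehat{\mathbf C})$.

*Proof.* Since $\mathcal A$ is a cone, $t^{-2}\widehat{\mathbf C}(tX_1,\dots,tX_m)$ has the same risk for every $t>0$. As $t\to\infty$ it converges to the homogeneous quadratic part of $\widehat{\mathbf C}$. That part is PSD, and by Fatou's lemma it has no greater risk.

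Now average over sign changes and permutations of the samples. These preserve the law of the data, so by convexity the risk does not increase. The result has the form $m^{-1}\sum_s\Phi(X_sX_s^{\mathsf T})$ with $\Phi$ linear. Setting all samples but one to zero shows that $\Phi$ is positive. ∎

### 4.2 Lower Bound

**Theorem 4.1.** Let $T\ge1$. On either the cube or the torus, if $n\to\infty$ and $m=o((\log n)^{dT})$, then
$$\liminf\mathcal R_+(n,m)\ge\epsilon_T .$$

*Proof.* See Appendix C. ∎

The proof places smooth bumps on a tree of nested cubes, with a ratio of almost $\log n$ between consecutive scales. It then combines three constraints.

- **Bias.** The class $\mathcal A$ contains white noise plus a rank-one term that approximately superposes a parent bump and a child bump. The estimator must nearly preserve the covariance between them.
- **Variance.** A bump has almost $(\log n)^{dT}$ relatives of its own size within $T$ generations. With fewer samples than this, the estimator must suppress most of the covariances between them.
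- **Positivity.** Suppressing those covariances forces the estimator to behave like a sum of pieces that each span at most $T$ scales. Fejér's inequality then limits how well it can connect adjacent scales.

### 4.3 Sample Complexity

Let $m_+(n,\epsilon)$ be the least $m$ with $\mathcal R_+(n,m)\le\epsilon$. Table 4.1 lists some of the thresholds.

| $T$ | 3 | 4 | 5 | 6 | 7 | 10 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|
| $\epsilon_T$ | 0.169 | 0.105 | 0.0716 | 0.0520 | 0.0395 | 0.0207 | 0.0110 | 0.0097 |

*Table 4.1: Errors at which the exponent of $\log n$ crosses $dT$ on the torus. For $T=3$ only the lower bound is proved.*

**Corollary 4.1.** Let $T\ge3$, and fix $\epsilon$ with $\epsilon_{T+1}<\epsilon<\epsilon_T$. For all large $n$,
$$(\log n)^{dT}\lesssim m_+(n,\epsilon)\lesssim(\log n)^{\nu d(T+1)},$$
with constants independent of $n$. In particular, on the torus, for every fixed $\epsilon<\epsilon_3$ and all large $n$,
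$$m_+(n,\epsilon)=(\log n)^{d\pi/(2\sqrt\epsilon)+O(d)} .$$

*Proof.* If either inequality failed along a subsequence, that subsequence would contradict Theorem 4.1 or Theorem 3.1. The last statement follows from monotonicity in $\epsilon$ and the expansion $\epsilon_T=\frac{\pi^2}{4(T+1)^2}(1+O(T^{-2}))$. ∎

No family of positive quadratic estimators can therefore have sample complexity $f(\epsilon)(\log n)^A$, for any function $f$ and any constant $A$. Since $3d>d+1$, such estimators already fall behind (3.1) at every fixed $\epsilon<0.169$.

Neither requirement is costly alone. HCov is quadratic and attains (3.1). Setting its negative eigenvalues to zero gives a PSD estimator that also attains (3.1), because projection onto the PSD cone cannot increase the Frobenius distance to $\mathbf C$.

## 5 Conclusions

The negative eigenvalues of HCov cannot be designed away: any quadratic estimator with its guarantee is indefinite on some data. A nonlinear step, such as the one taken by RSCov, is necessary for a PSD estimator to keep that guarantee. Among positive quadratic estimators on the torus, scale-dependent localization with a sine window attains every threshold with $T\ge4$.

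The thresholds are asymptotic and concern the worst case. They do not predict the ranking of methods at practical sample sizes. We have not determined the exact exponent between consecutive thresholds, and on the cube our two exponents differ by a factor of two.

## A Proof of Lemma 3.1

**Step 1: a one-dimensional energy.** For a function $f$ on $I=\{0,\dots,s-1\}$, define
$$\mathcal E_I(f)=\sum_{t=1}^{s-1}t(s-t)\,(f(t)-f(t-1))^2 .$$
The symmetric operator associated with this form sends $f$ to
$$t(s-t)(f(t)-f(t-1))-(t+1)(s-t-1)(f(t+1)-f(t)).$$
It maps $t^j$ to $j(j+1)t^j$ plus terms of lower degree. Its eigenvalues are therefore $j(j+1)$ for $0\le j<s$, and its eigenvectors are the classical discrete Chebyshev polynomials.

Writing $\bar f$ for the mean of $f$, we obtain
$$\|f-\bar f\|^2\le\tfrac12\mathcal E_I(f).\tag{A.1}$$
We also obtain $\mathcal E_I(f)\le s^2\|f\|^2$ for all $f$, and $\mathcal E_I(p)\le k^2\|p\|^2$ for polynomials $p$ of degree below $k$. For any such $p$, it follows that
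$$\mathcal E_I(f)\le4k^2\|f\|^2+(4k^2+2s^2)\|f-p\|^2.\tag{A.2}$$

**Step 2: remote interactions.** Fix a grid point $y$ and let $f_y=\mathbf C(\cdot,y)$. Let $\mathcal W(y)$ consist of the maximal dyadic cubes $W$ with $\operatorname{dist}(W,y)\ge\Gamma s_W$, where $s_W$ is the side of $W$. These cubes are disjoint. By maximality, $\operatorname{dist}(W,y)\le(2\Gamma+2\sqrt d)s_W$.

A *line* of $W$ is an axis-parallel segment $I\subseteq W$ of $s_W$ grid points. On the cube, let $I^+=I$. On the torus, let $I^+$ be the concentric segment three times as long; it does not wrap around, since $s_W\le N/4$. Each grid point lies in $O(1)$ of the segments $I^+$, because its distance to $y$ determines $s_W$ up to a constant factor.

The real segment spanned by $I^+$ stays at least $5\gamma s_W$ from $y$. Taylor expansion about its midpoint gives a polynomial of degree below $k$ that approximates $f_y$ on $I^+$ to within
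$$c\,(0.3)^k\|\mathcal C\|_\infty\le c\,n^{-2}\|\mathcal C\|_\infty.$$
Applying (A.2) and summing gives
$$\sum_y\sum_{W\in\mathcal W(y)}\sum_{I}\mathcal E_{I^+}(f_y)\lesssim k^2\|\mathbf C\|_F^2+(k^2+N^2)n^{-2}\|\mathcal C\|_\infty^2\lesssim k^2\|\mathcal C\|_*^2.\tag{A.3}$$

Say that $y$ is *remote* from a wavelet $\lambda$ if $Q_\lambda\subseteq W$ and $s_\lambda\le s_W/M_0$ for some $W\in\mathcal W(y)$. No point is remote from the constant vector. Then
$$\sum_{\lambda:\ y\text{ remote from }\lambda}\langle\mathbf h_\lambda,f_y\rangle^2=\sum_{W\in\mathcal W(y)}\ \sum_{Q\subseteq W,\ s_Q=s_W/M_0}\|f_y-\overline{f_y}\|_{\ell^2(Q)}^2 ,$$
where $Q$ is dyadic and the mean is taken over $Q$. Variance is subadditive over the coordinates of a product. By (A.1), each term on the right is therefore at most $\frac12\sum_{I'}\mathcal E_{I'}(f_y)$, summed over the lines $I'$ of $Q$.

Each $I'$ lies in a line $I$ of $W$. We compare the weight that an edge receives in $\mathcal E_{I'}$ with its weight in $\mathcal E_{I^+}$.

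- On the torus, the first weight is at most $s_W^2/M_0^2$ and the second is at least $s_W^2$.
- On the cube, let $t$ be the position of the edge in $I$. The first weight is at most $(s_W/M_0)\min(t,s_W-t)$, and the second is at least $(s_W/2)\min(t,s_W-t)$.

In both cases the ratio is at most $2M_0^{-2/\nu}$.

Let $\mathbf g_\lambda$ be $\mathbf C\mathbf h_\lambda$ with its entries at remote points set to zero. By (A.3) and $M_0\ge\omega k^\nu$,
$$\sum_\lambda\|\mathbf C\mathbf h_\lambda-\mathbf g_\lambda\|^2\lesssim k^2M_0^{-2/\nu}\|\mathcal C\|_*^2\le\omega^{-1}\|\mathcal C\|_*^2.\tag{A.4}$$

**Step 3: the remaining interactions.** Suppose $\operatorname{dist}(Q_\lambda,y)>(\Gamma+\sqrt d)M_0s_\lambda$. Then the ancestor of $Q_\lambda$ of side $M_0s_\lambda$ lies in a cube of $\mathcal W(y)$, so $y$ is remote from $\lambda$. Hence $\mathbf g_\lambda$ is supported within this distance of $Q_\lambda$, on $O((M_0s_\lambda)^d)$ points.

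If $s_\lambda\le s_\mu\le Ms_\lambda$ and the pair is not close, then $\mathbf g_\lambda$ and $\mathbf h_\mu$ have disjoint supports. If $s_\mu>Ms_\lambda$, then $\mathbf h_\mu$ is constant on dyadic cubes of side $Ms_\lambda$. Applying Cauchy–Schwarz on each such cube gives
$$\sum_{\mu:\ s_\mu>Ms_\lambda}\langle\mathbf g_\lambda,\mathbf h_\mu\rangle^2\le\frac{|\operatorname{supp}\mathbf g_\lambda|}{(Ms_\lambda)^d}\|\mathbf g_\lambda\|^2\lesssim\omega^{-d}\|\mathbf C\mathbf h_\lambda\|^2 .$$
Summing over $\lambda$ and using (A.4) handles all pairs with $s_\lambda\le s_\mu$. The other pairs follow by symmetry. ∎

## B Proof of Theorem 3.1

Write $C_{\lambda\mu}=\mathbf h_\lambda^{\mathsf T}\mathbf C\mathbf h_\mu$, and note that $0\le\mathbf L(\lambda,\mu)\le\theta\le2$.

**Variance.** The $(\lambda,\mu)$ entry of $\mathbf U^{\mathsf T}\mathbf S\mathbf U$ has variance
$$\frac{C_{\lambda\lambda}C_{\mu\mu}+C_{\lambda\mu}^2}m\le\frac{C_{\lambda\lambda}^2+C_{\mu\mu}^2}m .$$
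If each row of $\mathbf L$ has at most $D$ nonzero entries, the total variance is thus at most $8D\|\mathbf C\|_F^2/m$.

A nonzero entry requires $|b(\lambda)-b(\mu)|<T$. It also requires $x_\mu$ to lie within $R_{b(\mu)+T}$ of $x_\lambda$ in each periodic coordinate. Among the indices $\mu$ of a given side $s$ in band $b$, at most $O((R_{b+T}/s)^d)$ satisfy this. Summing over dyadic $s\ge M^b$ and over the bands gives
$$D\lesssim(\omega M^T)^d\lesssim\omega^{d(2T+1)}k^{\nu dT}.$$

**Bias.** The squared bias is $\sum(\mathbf L(\lambda,\mu)-1)^2C_{\lambda\mu}^2$. By Lemma 3.1, the pairs that are not close contribute $O(\omega^{-1})\|\mathcal C\|_*^2$.

Consider a close pair, and let $b$ be the smaller of its two bands. The other band is $b$ or $b+1$, and $\operatorname{dist}(x_\lambda,x_\mu)\lesssim M^{b+2}$. Hence $G_j(x_\lambda-x_\mu)=1-O(\omega^{-1})$ for all $j\ge b+2$. Set
$$e_0=\theta-1=\frac{\rho(1-\rho)}{1+\rho^2},\qquad e_1=1-\theta\rho=\frac{1-\rho}{1+\rho^2}.$$

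If the bands are adjacent, only indices $j\ge b+2$ contribute to the mask. Thus $|\mathbf L(\lambda,\mu)-1|=e_1+O(\omega^{-1})$.

If the bands are equal, then
$$\theta(1-a_1^2)-O(\omega^{-1})\le\mathbf L(\lambda,\mu)\le\theta .$$
Since $a_1^2=2(1-\rho^2)/(T+1)$, the inequality $\theta a_1^2\le2e_0$ is equivalent to $(1+\rho)^2\le\rho(T+1)$. This holds for $T\ge4$, because then $\rho>4/5$. Thus $|\mathbf L(\lambda,\mu)-1|\le e_0+O(\omega^{-1})$.

Finally, the matrices $[C_{\lambda\mu}]$ and $[(-1)^{b(\lambda)+b(\mu)}C_{\lambda\mu}]$ are both PSD, so their inner product is nonnegative. This means that the pairs with $b(\lambda)-b(\mu)$ odd carry at most half of $\|\mathbf C\|_F^2$. As $e_0\le e_1$, the squared bias is at most
$$\frac{e_0^2+e_1^2}2\|\mathbf C\|_F^2+O(\omega^{-1})\|\mathcal C\|_*^2 .$$
A direct calculation gives $(e_0^2+e_1^2)/2=\epsilon_T^2$, which proves the stated bound. The limiting statement follows by letting $\omega\to\infty$ sufficiently slowly. ∎

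## C Proof of Theorem 4.1

By Lemma 4.1, it suffices to consider estimators $\Phi(\mathbf S)$ with $\Phi=\Phi_n$ positive. Passing to a subsequence, we may assume that their risks are at most $1$ and converge to a limit $\mathcal R$. Write $\Delta=\Phi-\mathrm{id}$.

Choose integers $J=J_n$ such that
$$\sqrt{\log n}\le J=o(\log n),\qquad m=o(J^{dT}),$$
and put $\kappa=\sqrt{J\log n}$. Then $\kappa/J\to\infty$, $\kappa=o(\log n)$, and $\kappa\le J^2$ for large $n$.

Fix a depth $H\ge T$. The domain now has side $1$, and the lengths $\sigma$ and $s$ below lie in $[J^{-H},1]$. Implied constants do not depend on $n$ or $H$, although estimates may require $n$ to be large in terms of $H$.

For the cube, we build functions on $\mathbb R^d$ and restrict them to $\Omega$. For the torus, we periodize them, and Fourier integrals become sums. A function $w$ and a kernel $\mathcal K$ define
$$\mathbf w=n^{-1/2}[w(r)]_r,\qquad\mathbf K=n^{-1}[\mathcal K(r,r')]_{r,r'},$$
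where $r,r'$ range over the grid. We will often use the fact that $-\mathbf B\preceq\mathbf A\preceq\mathbf B$ implies $\|\mathbf A\|_F\le\|\mathbf B\|_F$. It follows from $\operatorname{tr}((\mathbf B-\mathbf A)(\mathbf B+\mathbf A))\ge0$.

### C.1 Test Kernels

Let $\mathcal K$ be a PSD kernel that is analytic off the diagonal. We say it has *amplitude at most $A$* if $|\mathcal K|\le A$ and, for all real $x\ne y$, the function $\mathcal K(\cdot,y)$ extends holomorphically, with modulus at most $A$, to the complex ball $|z-x|\le\operatorname{dist}(x,y)/4$.

**Lemma C.1.** If $\mathcal K$ has amplitude at most $A=n^{o(1)}$, then some $\mathcal C\in\mathcal A$ satisfies $\mathbf C\succeq\mathbf K$ and $\|\mathcal C\|_*\le\|\mathbf K\|_F+o(1)$. Moreover,
$$\|\Delta\mathbf K\|_F\le(\mathcal R+o(1))\|\mathbf K\|_F+o(1).$$

*Proof.* Let $\delta=\operatorname{dist}(x,y)$. Cauchy's estimate on the polydisc with radii $\delta\alpha_i/(4|\alpha|)$ gives
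$$|\partial_x^\alpha\mathcal K(x,y)|\le A(4|\alpha|/\delta)^{|\alpha|}\le A\,|\alpha|!\,(4e/\delta)^{|\alpha|}.$$
Therefore the kernels $\mathcal C=n^{-1}(\mathcal K+A\mathbf 1_{x=y})$ and $\mathcal C_0=n^{-1}A\mathbf 1_{x=y}$ both belong to $\mathcal A$. They satisfy $\|\mathcal C\|_*\le\|\mathbf K\|_F+3An^{-1/2}$ and $\|\mathcal C_0\|_*\le2An^{-1/2}$. The bias is at most the root mean square error, and $\Delta\mathbf K=\Delta\mathbf C-\Delta\mathbf C_0$. ∎

Define
$$\mathcal K_\sigma(x,y)=\sigma^{-d}\sum_{l\ge0}2^{-l}e^{-4^l|x-y|^2/\sigma^2},\qquad\|w\|_\sigma^2=\sum_{|\alpha|\le d}\sigma^{2|\alpha|}\|\partial^\alpha w\|_{L^2}^2,$$
with $\mathcal K_\sigma$ periodized in $x-y$ on the torus.

**Lemma C.2.** The kernel $\mathcal K_\sigma$ has amplitude $O(\sigma^{-d})$, and $\|\mathbf K_\sigma\|_F\lesssim\sigma^{-d/2}$. For every smooth $w$,
$$\mathbf w\mathbf w^{\mathsf T}\preceq O(\|w\|_\sigma^2)\,\mathbf K_\sigma .$$

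*Proof.* If $|z-x|\le|x-y|/4$, then $\operatorname{Re}\sum_i(z_i-y_i)^2\ge|x-y|^2/2$. This bounds each Gaussian and each of its periodic images, and gives the amplitude. The Frobenius bound follows by dominating every Gaussian by the widest one and summing over the grid.

The term with $2^l\asymp1+\sigma|\xi|$ shows that the Fourier transform of $\mathcal K_\sigma$ is $\gtrsim(1+\sigma|\xi|)^{-2d}$. Cauchy–Schwarz in Fourier space then gives, for all real coefficients $a_r$,
$$\Big(\sum_ra_rw(r)\Big)^2\lesssim\|w\|_\sigma^2\sum_{r,r'}a_ra_{r'}\mathcal K_\sigma(r,r').\qquad∎$$

We also need analytic windows. Let $B$ be a cube of side at most $3s$, regarded as a periodic set in the torus case. For $\beta\ge1$, put $\tau=s/\sqrt\beta$ and
$$\chi=\mathbf 1_B*\big(\pi^{-d/2}\tau^{-d}e^{-|\cdot|^2/\tau^2}\big).$$
Directly from the integral,
$$|\chi(z)|\le e^{|\operatorname{Im}z|^2/\tau^2}\chi(\operatorname{Re}z),\qquad\chi(x)\le2^{d/2}e^{-\operatorname{dist}(x,B)^2/(2\tau^2)}.$$
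Suppose $\operatorname{dist}(x,y)=ts$ and $|z-x|\le ts/4$. The distances from $\operatorname{Re}z$ and from $y$ to $B$ sum to at least $(3t/4-3\sqrt d)s$. Hence
$$|\chi(z)\chi(y)|\,e^{2\pi\beta|\operatorname{Im}z|/s}\le2^d\exp\Big(\beta\Big[\tfrac{\pi t}2+\tfrac{t^2}{16}-\tfrac14\big(\tfrac{3t}4-3\sqrt d\big)_+^2\Big]\Big)\le e^{O(\beta)}.\tag{C.1}$$
The bracket is bounded above because its leading coefficient is $\frac1{16}-\frac9{64}<0$.

Next define
$$q(w)=\|\Phi(\mathbf w\mathbf w^{\mathsf T})\|_F^{1/2}+\|\mathbf w\|_2.$$
This is a seminorm. Indeed, $\|\Phi(\mathbf w\mathbf w^{\mathsf T})\|_F$ is the supremum of the nonnegative quadratic forms $\langle\Phi(\mathbf w\mathbf w^{\mathsf T}),\mathbf D\rangle$ over PSD matrices $\mathbf D$ of unit Frobenius norm.

**Lemma C.3.** There is a fixed continuous seminorm $p$ on the Schwartz space such that, uniformly in $\sigma$ and $x_0$,
$$q\big(\sigma^{-d/2}\psi((\cdot-x_0)/\sigma)\big)\lesssim p(\psi).$$

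*Proof.* First let $w$ be supported in a cube $B$ of side $2\sigma$. Take the window for $B$ with $s=\sigma$ and $\beta=1$. On $B$ we have $\chi\gtrsim1$ and $\sigma^{|\alpha|}|\partial^\alpha\chi|\lesssim1$ for $|\alpha|\le d$. Thus $\|w/\chi\|_\sigma\lesssim\|w\|_\sigma$.

Applying Lemma C.2 to $w/\chi$ gives $\mathbf w\mathbf w^{\mathsf T}\preceq O(\|w\|_\sigma^2)\mathbf K'$, where
$$\mathcal K'(x,y)=\chi(x)\chi(y)\mathcal K_\sigma(x,y).$$
By (C.1), this kernel has amplitude $O(\sigma^{-d})$. Also $\|\mathbf K'\|_F\lesssim\sigma^{-d}n^{-1}\sum_r\chi(r)^2\lesssim1$. Lemma C.1 gives $\|\Phi\mathbf K'\|_F\lesssim1$, and so $q(w)\lesssim\|w\|_\sigma$.

For general $\psi$, take a partition of unity consisting of the integer translates $\zeta_j$ of one smooth function supported in $(-1,1)^d$. The triangle inequality proves the claim with $p(\psi)=\sum_j\|\zeta_j\psi\|_{H^d}$. ∎

### C.2 Bias and Variance Constraints

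Subdivide $\Omega$ recursively to depth $H$, splitting each cube into $J^d$ children. A cube at depth $\ell$ has side $J^{-\ell}$.

Fix $\phi\in C_c^\infty((0,1)^d)$ with $\|\phi\|_{L^2}=1$. Let $\phi_Q$ be its $L^2$-normalized copy in the cube $Q$. The grid vector of $\phi_Q$ has norm $1+o(1)$, and we normalize it to a unit vector $\mathbf v_Q$.

Vectors at the same depth are orthonormal. If $Q'$ is a child of $Q$, then $\langle\mathbf v_Q,\mathbf v_{Q'}\rangle=O(J^{-d/2})$. By Lemma C.3,
$$\|\Phi(\mathbf v_Q\mathbf v_Q^{\mathsf T})\|_F\lesssim1.\tag{C.2}$$

**Lemma C.4 (Bias).** If $Q'$ is a child of $Q$ and $\mathbf v=(\mathbf v_Q\pm\mathbf v_{Q'})/\sqrt2$, then
$$\|\Delta(\mathbf v\mathbf v^{\mathsf T})\|_F\le\mathcal R+o(1),$$
uniformly in $Q$ and $Q'$.

*Proof.* Let $w$ be the linear combination of $\phi_Q$ and $\phi_{Q'}$ with $\mathbf w=\mathbf v$, and let $s$ be the side of $Q$. Take the window $\chi$ with $\beta=\kappa$, for the cube $B$ of side $3s$ concentric with $Q$.

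Fix a smooth, even function $\eta$ with $0\le\eta\le1$ that equals $1$ near the origin and is supported in the unit ball. Let $\Lambda$ be the Fourier multiplier $\eta(s\xi/\kappa)$, and put $u=\chi\,\Lambda w$. We have
$$|\Lambda w(z)|\le\|\hat w\|_1\,e^{2\pi\kappa|\operatorname{Im}z|/s},\qquad\|\hat w\|_1\lesssim(J/s)^{d/2}.$$
By (C.1), the kernel $u(x)u(y)$ has amplitude at most $(J/s)^de^{O(\kappa)}=n^{o(1)}$. Lemma C.1 therefore applies to $\mathbf u\mathbf u^{\mathsf T}$.

The error is $g=w-u=(1-\chi)w+\chi(\mathrm{id}-\Lambda)w$. We treat the two bumps separately, each in coordinates that turn it into $\phi$.

- For the parent, the derivatives of order $j$ of $1-\chi$ are $O_j(\kappa^{j/2})$ everywhere and $O_j(\kappa^{j/2}e^{-\kappa/4})$ on the support of $\phi$. The frequency cutoff is $\kappa$, so every Schwartz seminorm of $(\mathrm{id}-\Lambda)\phi$ decays faster than any power of $\kappa$.
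- For the child, since $\sqrt\kappa\le J$, these derivatives are $O_j(1)$ everywhere and $O_j(e^{-\kappa/4})$ on the support. The frequency cutoff is $\kappa/J\to\infty$, so $(\mathrm{id}-\Lambda)\phi\to0$ in the Schwartz space.

In both cases the contribution to $g$ tends to zero in the Schwartz space. Lemma C.3 gives $q(g)=o(1)$ and $q(w)\lesssim1$.

For every $t>0$,
$$\pm(\mathbf v\mathbf v^{\mathsf T}-\mathbf u\mathbf u^{\mathsf T})\preceq t\,\mathbf v\mathbf v^{\mathsf T}+(1+t^{-1})\,\mathbf g\mathbf g^{\mathsf T}.$$
Letting $t\to0$ slowly shows that this difference and its image under $\Phi$ are both $o(1)$ in Frobenius norm. Since $\|\mathbf v\|_2=1+o(1)$, the claim follows. ∎

Let $\mathbf P_\ell$ be the orthogonal projector onto the span of the vectors at depth $\ell$. It has rank $J^{d\ell}$. Write $\mathbf Y_{QQ'}=\mathbf v_Q\mathbf v_{Q'}^{\mathsf T}+\mathbf v_{Q'}\mathbf v_Q^{\mathsf T}$.

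**Lemma C.5 (Variance).** For each depth $\ell$, we have $\|\Phi\mathbf P_\ell\|_F\lesssim J^{d\ell/2}$ and
$$\sum_{Q\ne Q'\text{ at depth }\ell}\big(\mathbf v_Q^{\mathsf T}\Phi(\mathbf Y_{QQ'})\mathbf v_{Q'}\big)^2\lesssim mJ^{d\ell}.$$

*Proof.* Take $\sigma=J^{-\ell}$. The bumps have disjoint supports, so every unit vector in the range of $\mathbf P_\ell$ is the grid vector of a function with $\|w\|_\sigma\lesssim1$. Lemma C.2 then gives $\mathbf P_\ell\preceq O(1)\mathbf K_\sigma$. Lemma C.1 proves the first claim. It also supplies $\mathcal C\in\mathcal A$ with $\mathbf P_\ell\preceq O(1)\mathbf C$ and $\|\mathcal C\|_*^2\lesssim J^{d\ell}$.

Draw the samples from $\mathcal N(0,\mathbf C)$. The matrices $\mathbf Y=\mathbf Y_{QQ'}/\sqrt2$, indexed by unordered pairs, are orthonormal. With $\mathbf D=\Phi^*\mathbf Y$,
$$\operatorname{Var}\langle\Phi(\mathbf S),\mathbf Y\rangle=\frac2m\operatorname{tr}(\mathbf C\mathbf D\mathbf C\mathbf D)\gtrsim\frac1m\|\mathbf P_\ell\mathbf D\mathbf P_\ell\|_F^2\ge\frac1m\langle\mathbf D,\mathbf Y\rangle^2 .$$
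Here $\langle\mathbf D,\mathbf Y\rangle=\mathbf v_Q^{\mathsf T}\Phi(\mathbf Y_{QQ'})\mathbf v_{Q'}$. The sum of these variances is at most the mean square error, which is at most $\|\mathcal C\|_*^2$. ∎

### C.3 Positivity on a Random Tree

Let $\mathbb T$ be the rooted tree of depth $H$ in which each vertex above the bottom level has countably many children. Assign the cube $Q(i)=\Omega$ to the root. To every other vertex $i$, assign a uniformly random child $Q(i)$ of its parent's cube, making all choices independently.

Write $\mathbf v_i=\mathbf v_{Q(i)}$, and define
$$F_{ij}=\mathbf v_i^{\mathsf T}\Phi(\mathbf v_j\mathbf v_j^{\mathsf T})\mathbf v_i\ge0,\qquad L_{ii}=F_{ii},\qquad L_{ij}=\mathbf v_i^{\mathsf T}\Phi(\mathbf v_i\mathbf v_j^{\mathsf T}+\mathbf v_j\mathbf v_i^{\mathsf T})\mathbf v_j\quad(i\ne j).$$
All of these are $O(1)$, by (C.2) and the inequality $\pm(\mathbf v_i\mathbf v_j^{\mathsf T}+\mathbf v_j\mathbf v_i^{\mathsf T})\preceq\mathbf v_i\mathbf v_i^{\mathsf T}+\mathbf v_j\mathbf v_j^{\mathsf T}$.

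The expectation $\mathbb EL_{ij}$ depends only on the depths $\ell,\ell'$ of $i,j$ and the depth $u$ of their last common ancestor. There are finitely many such triples. After passing to a further subsequence, each expectation converges to a limit $f_u(\ell,\ell')$.

**Step 1: $\mathbb EF_{ij}\to0$ for $i\ne j$.** Suppose $i$ is not an ancestor of $j$. Condition on $Q(j)$ and on the cube of the parent of $i$. Then $\mathbf v_i$ is uniform over $J^d$ orthonormal vectors, so
$$\mathbb EF_{ij}\le J^{-d/2}\max_Q\|\Phi(\mathbf v_Q\mathbf v_Q^{\mathsf T})\|_F\lesssim J^{-d/2}.$$

Suppose instead that $i$ is an ancestor of $j$, at depths $\ell<\ell'$. Then $Q(j)$ is uniform at its depth and determines $Q(i)$. Adding nonnegative terms and using Lemma C.5,
$$\mathbb EF_{ij}\le J^{-d\ell'}\langle\mathbf P_\ell,\Phi\mathbf P_{\ell'}\rangle\lesssim J^{d(\ell-\ell')/2}\le J^{-d/2}.$$

**Step 2: the limiting kernel is PSD.** Take real numbers $c_i$ on a finite set of vertices, and independent uniform signs $\xi_i$ on the same set. Put $\mathbf x=\sum\xi_ic_i\mathbf v_i$ and $\mathbf y=\sum\xi_i\mathbf v_i$. Averaging the inequality $\mathbf x^{\mathsf T}\Phi(\mathbf y\mathbf y^{\mathsf T})\mathbf x\ge0$ over the signs gives
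$$\sum_{i,j}c_ic_jL_{ij}+\sum_{i\ne j}c_i^2F_{ij}\ge0 .$$
By Step 1, the kernel $\lim\mathbb EL_{ij}$ is PSD on $\mathbb T$.

**Step 3: decomposition by depth.** Set $f_{-1}=0$ and define
$$\mathbf Z_u=\big[f_u(\ell,\ell')-f_{u-1}(\ell,\ell')\big]_{\ell,\ell'=u}^H .$$
We claim that $\mathbf Z_u$ is PSD.

Fix a vector $x=(x_u,\dots,x_H)$ and a vertex $i$ at depth $u$. Give $i$ the weight $x_u$. Choose $b$ downward paths from $i$ through distinct children, and give each vertex at depth $\ell>u$ on these paths the weight $x_\ell/b$. As $b\to\infty$, pairs below $i$ on a common path have total weight $O(1/b)$. Every other pair has last common ancestor $i$. The quadratic form of these weights therefore tends to $x^{\mathsf T}f_ux$. This proves the claim for $u=0$.

For $u\ge1$, subtract the same construction at a sibling of $i$. The quadratic form then tends to $2x^{\mathsf T}(f_u-f_{u-1})x$, which proves the claim. By telescoping,
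$$f_u(\ell,\ell')=\sum_{w\le u}\mathbf Z_w(\ell,\ell').\tag{C.3}$$

**Step 4: each piece spans at most $T$ depths.** Let $i$ and $j$ have depth $\ell\ge T$ and a last common ancestor at depth $\ell-T$. Their cubes coincide with probability $J^{-dT}$. Any given ordered pair of cubes occurs with probability at most $J^{-d\ell-dT}$. Lemma C.5 gives
$$\mathbb EL_{ij}^2\lesssim(m+1)J^{-dT}\to0 .$$
Thus $f_{\ell-T}(\ell,\ell)=0$. By (C.3) and Step 3, $\mathbf Z_w(\ell,\ell)=0$ whenever $\ell\ge w+T$. Since $\mathbf Z_w$ is PSD, it is supported on at most $T$ consecutive indices.

The adjacency matrix of a path on $T$ vertices has largest eigenvalue $2\rho$, where $\rho=\rho_T$. This is the matrix form of Fejér's inequality, and it gives
$$\sum_\ell\mathbf Z_w(\ell,\ell+1)\le\rho\operatorname{tr}\mathbf Z_w .$$
Put $\alpha_\ell=f_\ell(\ell,\ell)$ and $\beta_\ell=f_\ell(\ell,\ell+1)$. Summing over $w$ and using (C.3),
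$$\sum_{\ell=0}^{H-1}\beta_\ell\le\rho\sum_{\ell=0}^H\alpha_\ell.\tag{C.4}$$

**Step 5: comparison with the bias.** Let $j$ be a child of a vertex $i$ at depth $\ell$. Put
$$\mathbf E=\mathbf v_i\mathbf v_i^{\mathsf T}+\mathbf v_j\mathbf v_j^{\mathsf T},\qquad\mathbf Y=\mathbf v_i\mathbf v_j^{\mathsf T}+\mathbf v_j\mathbf v_i^{\mathsf T}.$$
Up to $o(1)$ errors, these matrices are orthogonal and each has squared norm $2$.

Lemma C.4 applies to $(\mathbf E\pm\mathbf Y)/2$. Take the inner product of $\Delta(\mathbf E\pm\mathbf Y)/2$ with $(\rho\mathbf E\mp\mathbf Y)/2$, and average over the two signs. This gives
$$\frac{\rho\langle\Delta\mathbf E,\mathbf E\rangle-\langle\Delta\mathbf Y,\mathbf Y\rangle}4\le\mathcal R\sqrt{\frac{1+\rho^2}2}+o(1).$$
We have $\langle\Phi\mathbf E,\mathbf E\rangle\ge L_{ii}+L_{jj}$ and $\langle\Phi\mathbf Y,\mathbf Y\rangle=2L_{ij}$. Taking expectations and limits,
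$$1-\rho+\rho\,\frac{\alpha_\ell+\alpha_{\ell+1}}2-\beta_\ell\le\mathcal R\sqrt{2(1+\rho^2)} .$$

Average this over $\ell=0,\dots,H-1$ and apply (C.4) to obtain
$$1-\rho-\frac{\rho(\alpha_0+\alpha_H)}{2H}\le\mathcal R\sqrt{2(1+\rho^2)} .$$
By (C.2), $\alpha_0$ and $\alpha_H$ are bounded independently of $H$. The limit $\mathcal R$ was fixed before $H$ was chosen, so we may let $H\to\infty$. We conclude that
$$\mathcal R\ge\frac{1-\rho}{\sqrt{2(1+\rho^2)}}=\epsilon_T.\qquad∎$$
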